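# Linear-Size Graph Transformations Make GNNs Complete on Planar Graphs, but Not on the Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph transformation is a preprocessing step that lets an unchanged message-passing graph neural network (GNN) express more. Linear-time transformations are known that yield two-variable counting logic on multi-relational graphs, and full distinguishing power on outerplanar graphs. To our knowledge, no complete linear-size transformation was known for planar graphs. We construct one by extending the half-edge transformation of Chen and Wang. It runs in linear time, never reads the node or edge labels, and lets GNNs capture every isomorphism-invariant node classifier on labelled planar graphs with at most $n$ vertices, using $O(n)$ layers. We then determine the cost of using fewer layers. For $C\log n\le L\le n$, where $C$ is an absolute constant, the optimal size for completeness with $L$ layers is $\Theta\big(n\log n/\log(2+L/\log n)\big)$. Finally, on toroidal graphs every complete transformation that does not read the labels has size $\Omega(n\log n)$, however many layers are used.

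## 1 Introduction

Message-passing GNNs are popular because a layer costs time linear in the size of the graph. Their distinguishing power, however, is that of colour refinement (Morris et al., 2019; Xu et al., 2019), so they confuse a hexagon with two triangles. Higher-order networks do better by keeping a state for every pair or triple of vertices, which is too expensive on large sparse graphs.

An alternative is to keep the network and transform its input. Chen and Wang (2023) replace each connected pair $a,b$ by a path $a-ab-ba-b$ through two *half-edge* nodes. The new nodes let the network see when different relations lead to the same neighbour. After this linear-time step, GNNs with global readout capture the two-variable counting logic $\mathcal{FOC}_2$ on all multi-relational graphs, extending a theorem of Barceló et al. (2020). Bause et al. (2025) give a linear-time transformation after which GNNs distinguish all outerplanar graphs.

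However, many road networks, meshes and molecules are planar without being outerplanar. The known complete models for planar graphs use states for all vertex pairs (García et al., 2026), or a dedicated architecture with quadratic preprocessing (Dimitrov et al., 2023). This raises two questions. (1) Does a linear-size transformation make ordinary message passing complete on planar graphs? (2) If so, how many layers are needed, and does the result extend to other surfaces?

We answer both. The starting point is that half-edge nodes can also record how edges are arranged around vertices and faces. We make three contributions.

- We give an explicit linear-time transformation that is complete on planar graphs with arbitrary labels. This covers multi-relational and temporal graphs whose underlying graph is planar.
- We determine the optimal trade-off between the size of the transformation and the number of layers. Logarithmic depth costs size $\Theta(n\log n)$, and linear size is possible exactly when the depth is $n^{\Omega(1)}$.
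- We prove an $\Omega(n\log n)$ size lower bound on the torus at any depth. The sphere is therefore the only closed orientable surface on which linear size suffices.

## 2 Preliminaries

### 2.1 Labelled Graphs

Let $G$ be a finite simple graph. Its *half-edges* are the ordered pairs $ab$ of adjacent vertices, and its *items* are its vertices and half-edges. A *labelled graph* $(G,f)$ assigns a natural number $f(x)$ to each item $x$. We call $G$ its *skeleton*. Isomorphisms of labelled graphs preserve labels.

A multi-relational graph is a labelled graph in which $f(ab)$ encodes the set of relations from $a$ to $b$, and $f(a)$ encodes the types and loops at $a$. For a temporal graph, the labels encode entire histories. Logarithms are to base 2 unless indicated.

### 2.2 Graph Transformations

**Definition 1.** A *transformation* $T$ maps each skeleton $G$ in a class to a finite multi-relational graph $T(G)$ such that:

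- the nodes of $T(G)$ include the items of $G$, and each node carries a *tag* from a countable set;
- the relations come from a fixed finite set that is closed under inverses;
- every isomorphism $G\to G'$, acting on items, extends to a tag-preserving isomorphism $T(G)\to T(G')$.

We speak of *vertices* and *edges* in $G$, and of *nodes* and *links* in $T(G)$. The *size* of $T(G)$ is its number of nodes and links.

A transformation sees only the skeleton, and the labels are placed on the item nodes afterwards. It can therefore be reused when labels are learned or change over time. The restriction also prevents a trivial solution in which the preprocessing computes a canonical form of the labelled input and hands it to the network.

The transformation $F$ of Chen and Wang fits this definition once the relations from $a$ to $b$ are stored as the label of $ab$. Transformations that copy labels to new nodes fit too, since a copy can be replaced by a link to the original.

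### 2.3 Graph Neural Networks

We use the R$^2$-GNN framework of Chen and Wang. The initial vector of a node encodes its tag and, for an item, its label. A layer computes

$$\mathbf h^{t+1}_x=C^{t}\Big(\mathbf h^t_x,\ \big(A^t_r(\{\!\{\mathbf h^t_y:y\in N_r(x)\}\!\})\big)_r,\ R^t(\{\!\{\mathbf h^t_y: y\text{ a node}\}\!\})\Big).$$

Here $N_r(x)$ is the set of $r$-neighbours of $x$, and the functions $C^t,A^t_r,R^t$ are arbitrary.

*Colour refinement* starts from the colour $c_0(x)$ consisting of the tag and label of $x$, and sets

$$c_{t+1}(x)=\big(c_t(x),(\{\!\{c_t(y):y\in N_r(x)\}\!\})_r\big).$$

For nodes of two inputs, write $x\equiv_Lx'$ if $c_L(x)=c_L(x')$ and the inputs have the same multiset of colours $c_{L-1}$. By the standard induction, every $L$-layer R$^2$-GNN gives equal vectors to such nodes. A network with injective functions gives equal vectors only to such nodes.

**Definition 2.** $T$ is *complete at depth $L$* on a class of skeletons if the following holds for all labelled graphs $(G,f),(G',f')$ with skeletons in the class. Whenever vertices satisfy $v\equiv_Lv'$ in $T(G),T(G')$, some isomorphism $(G,f)\to(G',f')$ maps $v$ to $v'$.

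Equivalently, $L$-layer R$^2$-GNN $\circ\,T$ captures every isomorphism-invariant Boolean node classifier on the class.

## 3 Related Work

The closest result is that of Bause et al. (2025) for outerplanar graphs. Jogl et al. (2023) use transformations to simulate stronger architectures by message passing.

Planar graphs have Weisfeiler–Leman dimension at most three (Kiefer et al., 2019), and in fact two (García et al., 2026). Logarithmically many rounds suffice in some constant dimension (Grohe and Kiefer, 2021). These algorithms keep at least $n^2$ states. PlanE (Dimitrov et al., 2023) is complete on planar graphs after $O(n^2)$ preprocessing. Each of its $O(\log n)$ layers traverses entire decomposition trees, so these are not message-passing layers.

We borrow several classical ideas. Hopcroft and Tarjan (1973a) showed that refining oriented edges by degrees and face lengths decides isomorphism of 3-connected planar graphs. The same principle underlies Delaney symbols (Dress and Huson, 1987), and our Lemma 8 is a labelled version of it. Balancing tree decompositions is standard (Bodlaender and Hagerup, 1998). Our toroidal examples use a parity twist in the manner of Cai et al. (1992). Bounding size through stabilizers is familiar from symmetric circuits (Anderson and Dawar, 2017; Pago, 2023).

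## 4 R$^2$-GNNs are complete over transformed planar graphs

Half-edges alone are not enough. If $F$ is applied to a hexagon and to two triangles, all vertices keep one colour and all half-edges keep another. We add the arrangement of half-edges in an embedding. A planar graph may have many embeddings, so we first split it into pieces that have only one.

A *block* is a maximal 2-connected subgraph or a bridge. The Tutte decomposition splits each 2-connected block into *parts*, each a cycle or a 3-connected planar graph (Appendix A). The *pairs* of a block are the edges of its parts, which need not be edges of $G$. A bridge has no parts, and its only pair is its edge.

Embed each part $P$ in the sphere. A *flag* of $P$ is $(ab,\phi)$, where $ab$ is an oriented edge of $P$ and $\phi$ is one of its two faces. Three fixed-point-free involutions act on flags:

- $\sigma_0$ replaces $ab$ by $ba$;
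- $\sigma_1$ replaces $ab$ by the other edge $ac$ of $\phi$ at $a$;
- $\sigma_2$ replaces $\phi$ by the other face at $ab$.

Together they act transitively on the flags of $P$. The orbits of $\langle\sigma_1,\sigma_2\rangle$, $\langle\sigma_0,\sigma_2\rangle$ and $\langle\sigma_0,\sigma_1\rangle$ correspond to its vertices, edges and faces.

**Definition 3.** For planar $G$, the graph $F^+(G)$ contains the vertices of $G$ and the following nodes.

- For each pair $\{a,b\}$, it has nodes $ab$ and $ba$ forming a path $a-ab-ba-b$. Their tag says whether the pair is an edge of $G$.
- For each block $B$ and vertex $a\in B$, it has a node $(B,a)$, linked to $a$ and to all oriented pairs $ab$ of $B$.
- For each flag $(ab,\phi)$ of each part, it has a node linked to $ab$ and to the images of the flag under $\sigma_0,\sigma_1,\sigma_2$.
- For each orbit of $\langle\sigma_1,\sigma_2\rangle$ or $\langle\sigma_0,\sigma_1\rangle$, it has a *counter* linked to all flags of the orbit.

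Each kind of node has its own tag. Each kind of link, including each $\sigma_i$, has its own relation.

**Theorem 4.** *On planar graphs with at most $n$ vertices, $F^+$ has size $O(n)$, is computable in time $O(n)$, and is complete at depth $O(n)$.*

The idea is that a network can follow the three involutions, but cannot tell when a walk returns to its start. The counters tell it the lengths of the closed walks around vertices and faces. On a sphere these walks generate all others, so the colour of one flag determines its part. The parts are joined in a tree, where colour refinement loses nothing.

## 5 The optimal trade-off between size and depth

A network may need many layers to read a long face. Shortcuts reduce this number, but they must respect every symmetry of the skeleton.

**Theorem 5.** *For integers $2\le q\le n$, there is a transformation $T_q$ of size $O(n\log_qn)$ that is complete at depth $O(q\log_qn)$ on planar graphs with at most $n$ vertices. It is computable in polynomial time and uses tags of $O(\log n)$ bits.*

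To prove this, we balance the decomposition tree. Up to bounded index, the symmetries of each piece are rotations about one axis. We add shortcuts that rotate by $1,q,q^2,\dots$ steps. A rotation of large order can move only small subgraphs, so the delays along a branch telescope.

The construction is optimal, already on cycles.

**Theorem 6.** *Every transformation that is complete at depth $L$ on cycles with at most $n$ vertices has worst-case size $\Omega\big(n\log n/\log(2+L/\log n)\big)$.*

Taking $q=\lfloor L/(C_0\log n)\rfloor$ in Theorem 5, where $C_0\ge1$ is the constant in its depth bound, gives the following.

**Corollary 6.1.** *There is a constant $C$ such that, for $C\log n\le L\le n$, the optimal size of a transformation complete at depth $L$ on planar graphs with at most $n$ vertices is*

$$\Theta\!\left(\frac{n\log n}{\log(2+L/\log n)}\right).$$

## 6 Toroidal Graphs

Theorem 4 uses the topology of the sphere. One might hope that a different transformation would work on other surfaces. It cannot.

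**Theorem 7.** *Every transformation that is complete, at any depth, on toroidal graphs with at most $n$ vertices has worst-case size $\Omega(n\log n)$. This holds already for 4-regular toroidal graphs of pathwidth at most 5.*

We hide a parity in the labels around a ring of prime length $p$. The auxiliary nodes of a transformation can help to add up local parities. By rotational symmetry, each new kind of sum costs $p$ nodes or links, and it at most doubles the number of summands. Getting around the ring therefore costs about $p\log p$. The proof makes this precise for arbitrary auxiliary nodes and tags, and does not assume that the transformation is computable.

**Corollary 7.1.** *The graphs of orientable genus at most $g$ admit a complete transformation of linear size if and only if $g=0$.*

## 7 Conclusion

Adding flags to the half-edge transformation makes ordinary message passing complete on planar graphs, at linear cost per layer. Requiring logarithmic depth raises the size by exactly a logarithmic factor, and moving to the torus raises it by at least that much. We do not know whether size $O(n\log n)$ suffices for all toroidal graphs. Our results concern expressiveness, and do not address numerical precision or training.

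# Appendix

## A Preliminaries for Proofs

We use the following classical facts about a planar graph $G$.

**(P1)** Each 2-connected block $B$ has a family of parts. These are simple planar graphs on subsets of $V(B)$, each a cycle or 3-connected. Every edge of $B$ is a pair, that is, an edge of some part. Joining each part to its pairs gives a tree $\mathcal T_B$, in which the parts and pairs containing any given vertex form a subtree. Isomorphisms map parts to parts (Tutte, 1966). The parts are the S- and R-skeletons of the SPQR tree. For a bridge, $\mathcal T_B$ is a single pair.

**(P2)** The blocks and parts have linear total size. They and the embeddings of the parts can be computed in linear time (Hopcroft and Tarjan, 1973b, 1974; Gutwenger and Mutzel, 2000).

**(P3)** Every isomorphism between parts extends to a bijection of flags commuting with $\sigma_0,\sigma_1,\sigma_2$. For 3-connected parts this is the uniqueness of the embedding (Whitney, 1932). For cycles, either matching of the two faces works.

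**(P4)** For each part $P$, the group $\operatorname{Aut}(P)$ has a cyclic subgroup of index at most 24 under which every vertex is fixed or has trivial stabilizer.

For cycles, (P4) is witnessed by the rotations. A 3-connected planar graph is the graph of a convex polytope whose isometries realize all its automorphisms (Mani, 1971). By the classification of finite subgroups of $O(3)$, each contains a group of rotations about a single axis with index at most 24. A nontrivial rotation fixes only the points of its axis.

## B Proof of Theorem 4

**Theorem 4.** *On planar graphs with at most $n$ vertices, $F^+$ has size $O(n)$, is computable in time $O(n)$, and is complete at depth $O(n)$.*

Facts (P1) and (P3) show that $F^+$ is a transformation. Each edge of a part has four flags, so (P2) gives the size and time bounds.

Take two labelled planar graphs with at most $n$ vertices. Their transforms have $N=O(n)$ nodes in total, so $c=c_N$ is stable on their disjoint union. That is, nodes of equal colour have equal multisets of neighbour colours for each relation.

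**Lemma 8.** *Let $x,x'$ be flags of parts $P,P'$ with $c(x)=c(x')$. There is a colour-preserving bijection between the flags of $P$ and $P'$ that sends $x$ to $x'$ and commutes with each $\sigma_i$. It induces an isomorphism $P\to P'$ preserving the colours of oriented pairs.*

*Proof.* Let $Z$ be the orbit of $(x,x')$ under the maps $(y,y')\mapsto(\sigma_iy,\sigma_iy')$. By stability, $c(y)=c(y')$ for all $(y,y')\in Z$. The first projection $\pi$ commutes with the involutions. By transitivity, it is onto the flags of $P$, and all its fibres have the same size $k$.

Fix $i<j$ and $(y,y')\in Z$. The $\langle\sigma_i,\sigma_j\rangle$-orbit of $y$ has $2d$ elements, where $d\ge1$ is least with $(\sigma_i\sigma_j)^dy=y$. The number $d$ is the same for $y'$. Indeed, it equals 2 for $(i,j)=(0,2)$, and otherwise the corresponding counters have equal colours and hence equal degrees. So the orbit of $(y,y')$ also has $2d$ elements, and $\pi$ is injective on it. Thus $Z$ has exactly $k$ times as many $\langle\sigma_i,\sigma_j\rangle$-orbits as the flag set of $P$.

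Take a triangle with corners $0,1,2$ for each element of $Z$. Glue triangles related by $\sigma_i$ along the sides opposite corner $i$, respecting corner names. The result is a closed connected surface with Euler characteristic

$$\sum_{i<j}\#\{\langle\sigma_i,\sigma_j\rangle\text{-orbits on }Z\}-\tfrac32|Z|+|Z|.$$

For the flags of $P$, this expression equals 2 by Euler's formula. For $Z$ it therefore equals $2k$. A closed connected surface has Euler characteristic at most 2, so $k=1$.

The same holds for the second projection, so $Z$ is the graph of the required bijection. It preserves vertex orbits, edge orbits and their incidences. Finally, the colour of a flag determines that of its oriented pair. ∎

**Lemma 9.** *Let $ab,a'b'$ be oriented pairs of blocks $B,B'$ with $c(ab)=c(a'b')$. There is an isomorphism of labelled graphs $B\to B'$ sending $ab$ to $a'b'$. It preserves the colours of all vertices $u$ and nodes $(B,u)$.*

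*Proof.* Root $\mathcal T_B$ and $\mathcal T_{B'}$ at the given pairs. We match the trees from the top down, together with the vertex sets of their nodes.

Suppose $uv$ has been matched with $u'v'$, and $c(uv)=c(u'v')$. A part with edge $\{u,v\}$ has two flags at $uv$, exchanged by $\sigma_2$. Call the multiset of their two colours its *signature*. The colour of a flag determines that of its $\sigma_2$-image. Hence the multiset of flag colours at $uv$ determines the multiset of signatures, which is therefore the same at $u'v'$.

The parent parts, if present, were matched by Lemma 8 and have equal signatures. We can thus match the child parts by signature. For each matched couple, apply Lemma 8 to equally coloured flags at $uv$ and $u'v'$. This matches the remaining pairs of these parts with equal colours, and the construction continues.

We obtain an isomorphism of trees, with vertex bijections that agree between adjacent tree nodes. By the subtree property in (P1), these bijections combine into a map $V(B)\to V(B')$, and their inverses combine into its inverse. The map preserves oriented pairs and their colours. The colour of $uv$ records whether it is a half-edge, its label, and the colours of $u$ and $(B,u)$. ∎

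*Proof of completeness.* Let $v,v'$ be vertices with $c(v)=c(v')$. The incidence graph between the vertices and blocks of a connected component is a tree. Root the two such trees at $v$ and $v'$, and again match from the top down.

At matched vertices $u,u'$ of equal colour, the nodes $(B,u)$ and $(B',u')$ have the same multiset of colours. The nodes of the parent blocks, if present, have equal colours by Lemma 9. Match the other blocks by these colours. For each matched couple, stability gives oriented pairs $uw$ in $B$ and $u'w'$ in $B'$ of equal colour, and Lemma 9 extends the map to $B$. This yields an isomorphism of labelled components sending $v$ to $v'$.

In particular, components that share a vertex colour are isomorphic. Conversely, isomorphic components have the same colours, since $F^+$ acts on each component separately. So the multiset of vertex colours determines how many components there are of each isomorphism type. If $v\equiv_{N+1}v'$, these numbers agree, and the isomorphism extends to the whole graphs. ∎

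## C Proof of Theorem 5

**Theorem 5.** *For integers $2\le q\le n$, there is a transformation $T_q$ of size $O(n\log_qn)$ that is complete at depth $O(q\log_qn)$ on planar graphs with at most $n$ vertices. It is computable in polynomial time and uses tags of $O(\log n)$ bits.*

### C.1 A balanced decomposition

We build a tree $\mathcal T$ with four kinds of nodes: parts, pairs, vertices, and one extra node. The *bag* of a node is its vertex set, which is empty for the extra node. Adjacent nodes will always have different kinds. We use a fixed order on the kinds to break ties between two centres, or two centroids, of a subtree.

Start with the trees $\mathcal T_B$ and the vertex nodes. For each block $B$ and $a\in B$, join $a$ to the centre of the subtree of $\mathcal T_B$ whose bags contain $a$. Then join the extra node to the centre of each resulting component.

The tree $\mathcal T$ is isomorphism-invariant and has total bag size $O(n)$. Adjacent bags share at most two vertices, and the bags containing a given vertex form a subtree. A vertex node *owns* that vertex. A pair that is an edge of $G$ owns its two half-edges.

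We recursively define *regions*, which are subtrees with at most two edges of $\mathcal T$ leaving them. The first region is $\mathcal T$. Let $z$ be the centroid of a region $U$. If at most one edge leaves $U$, its *pivot* is $z$. Otherwise its pivot is the node nearest to $z$ on the path joining the inner ends of the two leaving edges. The *children* of $U$ are the components left after deleting the pivot.

Each child has at most two leaving edges. A child with more than $|U|/2$ nodes contains $z$ and avoids that path. It then has only one leaving edge, and is split at its own centroid. So the recursion has height $O(\log n)$. Every node of $\mathcal T$ is the pivot of exactly one region.

Let $V_U$ be the union of the bags in $U$. The *boundary* $\partial U$ consists of the vertices of $V_U$ that also occur in a bag outside $U$, so $|\partial U|\le4$. The *core* $K_U$ is the union of $\partial U$ and the pivot's bag. By the subtree property, with $W$ ranging over the children of $U$,

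$$\partial W\subseteq K_U,\qquad V_U=K_U\sqcup\bigsqcup_W(V_W\setminus\partial W).\tag{1}$$

Let $\Gamma_U$ be the stabilizer of $U$ in $\operatorname{Aut}(G)$, and let $\Delta_U$ be the group it induces on $K_U$.

**Lemma 10.** *$\Delta_U$ has a cyclic subgroup of index at most 720, of some order $m$, that fixes $\partial U$ pointwise and whose orbits have size $1$ or $m$. We may take $m=1$ unless the pivot is a part.*

*Proof.* If the pivot is not a part, then $|K_U|\le6$ and the trivial group works. If it is a part $P$, the pointwise stabilizer of $\partial U$ has index at most 24 in $\Delta_U$ and embeds in $\operatorname{Aut}(P)$. Intersect it with the group in (P4). ∎

### C.2 The transformation

Fix $U$ and the subgroup from Lemma 10. Let $k_0$ be its number of fixed points and $k_1$ its number of other orbits. Put $X=[k_0]\sqcup([k_1]\times\mathbb Z_m)$. Let $\tau:X\to X$ fix $[k_0]$ and add 1 in $\mathbb Z_m$. Choose a bijection $\ell_0:X\to K_U$ such that $\ell_0\tau\ell_0^{-1}$ generates the subgroup.

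The *frames* of $U$ are the bijections $\gamma\ell_0$ with $\gamma\in\Delta_U$. There are at most $720m$ of them. They are permuted by $\ell\mapsto\ell\tau$, which has at most 720 orbits, called *wheels*.

We make these choices for one graph in each isomorphism class and one region in each orbit, and transport them by isomorphisms. This is well defined because the set of frames is $\Gamma_U$-invariant.

A *slot* of $U$ is an ordering of the boundary of a child, possibly the empty tuple. The set of slots is $\Gamma_U$-invariant. Hence the set $J$ of tuples over $X$ that a frame maps to slots is the same for all frames, and is $\tau$-invariant. Let $J_0$ consist of the tuples in $J$ fixed by $\tau$. Let $J_1$ contain the lexicographically least tuple of every other $\tau$-orbit in $J$. Each such orbit has size $m$.

Besides the items, $T_q(G)$ has the following nodes for each region $U$. We say that $x$ *reads* $y$ when we add a link from $x$ to $y$, together with its inverse. Different kinds of links use different relations.

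- Each slot $\bar b$ reads the ports $(W,\bar b)$, defined below, of all children $W$ whose boundary it orders.
- Each frame $\ell$ reads the slot $\ell(j)$ through a link tagged $j$, for every $j\in J_1$. It also reads the frame $\ell\tau^{q^i}$ through a *shortcut* tagged $i$, for every $i\ge0$ with $q^i<m$.
- Each wheel has tag $(k_0,k_1,m)$ and reads its frames. With $\ell$ any of these frames, it reads the slot $\ell(j)$ through a link tagged $j$, for every $j\in J_0$. It also reads each item $y$ owned by the pivot, through a link tagged $\ell^{-1}(y)$.
- For each ordering $\bar a$ of $\partial U$, a *port* $(U,\bar a)$ reads each wheel through a link tagged $\ell^{-1}(\bar a)$, where $\ell$ is any frame of that wheel.

The choice of $\ell$ within a wheel is irrelevant, because $\tau$ fixes the indices of $\partial U$, and $m=1$ whenever the pivot owns items. The unique port of $\mathcal T$ gets a special tag.

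We analyse colour refinement with each link's tag reported alongside the neighbour's colour. Subdividing every link by a tagged node restores Definition 1, and changes size and depth by constant factors.

A region with $k$ children has at most $24k$ slots, and $|J_1|\le24k/m$. It contributes size $O(k+m+m\lceil\log_qm\rceil)$. Either $m=1$ or $m$ is at most the size of the pivot's bag. The total size is therefore $O(n\log_qn)$.

Tags have $O(\log n)$ bits. Canonical forms and automorphism groups of vertex-coloured planar graphs are computable in polynomial time, and $|\Delta_U|=O(n)$. So the construction takes polynomial time.

### C.3 Depth

Put $\kappa=q/\log q\ge1$. By base-$q$ expansion, every frame $\ell\tau^i$ is reachable from $\ell$ by at most

$$d(m)=\min\{m-1,\ q\lceil\log_qm\rceil\}\le2\kappa\log m$$

shortcuts. For $m<q$, the inequality holds because $(x-1)/\log x$ is increasing.

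Call a child $W$ of $U$ *moving* if some ordering of $\partial W$ is $\ell(j)$ for a frame $\ell$ and some $j\in J_1$. Then a vertex of $\partial W$ has at least $m$ images under $\Gamma_U$. So $W$ has at least $m/4$ images, which are disjoint children of equal size. Hence $m\le4|U|/|W|$.

Set $e(W)=d(m)$ for moving children and $e(W)=0$ for the others. In both cases,

$$e(W)\le2\kappa\big(2+\log(|U|/|W|)\big).$$

Define $h(U)=4+\max_W(h(W)+e(W))$, with $\max\emptyset=0$. The logarithms telescope along each branch, so

$$H:=h(\mathcal T)=O(\kappa\log n)=O(q\log_qn).$$

### C.4 Completeness

Let $U,U'$ be regions of two labelled graphs. A *match* is a bijection $V_U\to V_{U'}$ that maps the items owned in $U$ onto those owned in $U'$ and preserves their labels.

**Lemma 11.** *If ports $(U,\bar a)$ and $(U',\bar a')$ have equal colours at a round $t\ge h(U)$, then some match sends $\bar a$ to $\bar a'$.*

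*Proof.* We use induction on $|U|$. Choose wheels that the two ports read through equally tagged links and that have equal colours at round $t-1$. In them, choose frames $\ell,\ell'$ with equal colours at round $t-2$.

The tags show that $X,\tau,J_0,J_1$ are the same on both sides. So $\beta=\ell'\ell^{-1}$ is a bijection $K_U\to K_{U'}$ that maps slots onto slots and $\bar a$ to $\bar a'$. It also maps the pivot's items onto those of the other pivot, preserving labels.

Consider a slot $\bar b$. If $\bar b=\ell(j)$ with $j\in J_0$, the wheels show that $\bar b$ and $\beta(\bar b)$ have equal colours at round $t-2$. Otherwise $\bar b=\ell\tau^i(j)$ with $j\in J_1$, and all children at this slot are moving. Following the same shortcuts from $\ell$ and $\ell'$ shows that $\bar b$ and $\beta(\bar b)$ have equal colours at round $t-3-d(m)$. In either case, the ports $(W,\bar b)$ can be paired bijectively with the ports $(W',\beta(\bar b))$ so that paired ports agree at round $h(W)$.

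Do this for one ordering of each child boundary. By induction, paired children have matches that agree with $\beta$ on their boundaries. By (1), the union of these matches with $\beta$ is a match of $U$ and $U'$. ∎

Now let $v$ be a vertex. Let $U_0\subset\dots\subset U_k=\mathcal T$ be the chain of regions starting with the one whose pivot owns $v$. Follow links in the direction "is read by", from $v$ to a wheel and then a port of $U_0$. For each $i\ge1$, continue through a slot, possibly a frame, a wheel and a port of $U_i$. This path has length at most $4k+2=O(\log n)$.

Suppose a vertex $v'$ has the same colour as $v$ at round $H+4k+2$. Then there is a path from $v'$ with the same relations and tags, whose nodes agree with those of the first path at round $H$. It passes through a chain of regions $U'_0\subset\dots\subset U'_k$, and the special tag gives $U'_k=\mathcal T'$.

Run the proof of Lemma 11 successively for $U_0,\dots,U_k$, choosing the wheels and any frames that lie on the two paths. For $U_0$, the equal link tags give $\beta(v)=v'$. For $U_i$ with $i\ge1$, they show that $\beta$ maps the slot on the first path to the slot on the second.

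Use this slot as the ordering of $\partial U_{i-1}$. The ports of $U_{i-1}$ and $U'_{i-1}$ on the paths have equal colours, so we may pair them and reuse the match already built. The final match is an isomorphism of labelled graphs sending $v$ to $v'$. ∎

## D Proof of Theorem 6

**Theorem 6.** *Every transformation that is complete at depth $L$ on cycles with at most $n$ vertices has worst-case size $\Omega\big(n\log n/\log(2+L/\log n)\big)$.*

*Proof.* Let $n$ be large, and choose a prime $p\in(n/2,n]$. Let $C_p$ be the cycle on $\mathbb Z_p$, let $M$ be the size of $T(C_p)$, and put $s=\lfloor M/p\rfloor\ge1$. We may assume $M<p^2$.

The rotation $i\mapsto i+1$ extends to an automorphism $\rho$ of $T(C_p)$. Raise $\rho$ to an exponent that is $1$ modulo $p$ and divisible by the part of its order coprime to $p$. It still extends the rotation, and its order is now a power of $p$. Since $M<p^2$, each node is fixed or has an orbit of size $p$.

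Write the non-fixed nodes as $(o,i)$, where $o$ names the orbit and $\rho(o,i)=(o,i+1)$. Give vertex $i$ position $i$. Links between non-fixed nodes come in orbits of size $p$, so they realize at most $s$ differences of positions. Let $B_t\subseteq\mathbb Z_p$ be the set of sums of at most $t$ terms, each such a difference or its negative. Then

$$|B_{2L}|\le\binom{2L+2s}{2s}.$$

Suppose $|B_{2L}|\le p-3$. Choose $a,a'\notin B_{2L}$ with $a'\ne\pm a$. Let $f$ *mark* the vertices $0,a$ with label 1, and give all other items label 0. Let $f'$ mark $0,a'$ instead. These labelled cycles are not isomorphic.

For $t\le L$ and either labelling, at most one marked vertex $u$ satisfies $u-i\in B_t$. Call $u-i$ the *$t$-offset* of $(o,i)$, and let the offset be "none" if there is no such $u$. We claim that at every round $t\le L$:

1. each fixed node has the same colour under $f$ and $f'$;
2. the colour of $(o,i)$ is a function of $o$ and its $t$-offset, and this function is the same under $f$ and $f'$.

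Both claims hold at round 0. The $(t+1)$-offset of a node determines its own $t$-offset and those of its non-fixed neighbours. Its fixed neighbours depend only on $o$. This gives claim 2 at round $t+1$.

For claim 1, each relation links a fixed node to all or none of an orbit. In every orbit and under either labelling, each element of $B_t$ occurs exactly twice as a $t$-offset. So each orbit has the same multiset of colours under both labellings, and claim 1 follows.

Thus the two inputs have the same multisets of colours, and vertex 0 has the same colour in both at round $L$. This contradicts completeness. Hence $\binom{2L+2s}{2s}\ge p-2$, and so

$$2s\log\big(e(1+L/s)\big)\ge\log(p-2)\ge\tfrac12\log n.$$

Put $w=s/\log n$ and $R=L/\log n$. If $w\ge1$, we are done. Otherwise $1+R/w\le(1+R)/w$, which gives

$$w\log(1+R)+w\log(e/w)\ge\tfrac14.$$

One of the two summands is at least $1/8$. In either case $w=\Omega(1/\log(2+R))$, and $M\ge sp$ finishes the proof. ∎

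## E Proof of Theorem 7

**Theorem 7.** *Every transformation that is complete, at any depth, on toroidal graphs with at most $n$ vertices has worst-case size $\Omega(n\log n)$. This holds already for 4-regular toroidal graphs of pathwidth at most 5.*

### E.1 The graphs

For large $n$, there is a prime $p\in(n/4,n/2]$ such that

$$2^d\not\equiv1\pmod p\qquad\text{for }1\le d\le2\log p.\tag{2}$$

Indeed, the interval contains $\Omega(n/\log n)$ primes. Those violating (2) divide $\prod_{d\le2\log n}(2^d-1)$, which has $O(\log^2n)$ prime factors.

Let $Q$ have vertex set $\mathbb Z_p\times\mathbb F_2$, and join $(i,\alpha)$ to $(i+1,\beta)$ for all $i,\alpha,\beta$. We call $i$ the *level*. This graph is 4-regular, and the bags consisting of levels $0,i,i+1$ give pathwidth at most 5. It is the quotient of the square grid by the lattice generated by $(2,-2)$ and $(p,0)$, with $(x,y)$ at level $x+y$. So it embeds in the torus.

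For $\varepsilon\in\mathbb F_2$, let $f_\varepsilon$ label every vertex 0, and label both half-edges between $(i,\alpha)$ and $(i+1,\beta)$ by $\alpha+\beta+\varepsilon\in\{0,1\}$. The edges labelled 0 form two $p$-cycles under $f_0$ and one $2p$-cycle under $f_1$. The two labelled graphs are therefore not isomorphic.

Suppose $T(Q)$ has size $M<p\log(p/3)$, and put $s=\lfloor M/p\rfloor$. Then $M<p^2$ and $2^s<p/3$. We show that colour refinement never separates $f_0$ from $f_1$.

### E.2 The parities available to the transformation

The group $A=\mathbb F_2^p$ acts on $Q$ by $a\cdot(i,\alpha)=(i,\alpha+a_i)$. Together with the cyclic shifts of levels it generates $\Gamma=A\rtimes\mathbb Z_p$.

Let $\hat\Gamma$ be the group of automorphisms of $T(Q)$ that extend elements of $\Gamma$. By Definition 1, it maps onto $\Gamma$. The preimage $\hat A$ of $A$ is a normal subgroup of index $p$. We write $a$ for the image of $\hat a\in\hat A$.

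For a node or link $z$, let $A_z\le A$ be the image of its stabilizer in $\hat A$. Let $S_z$ be the space of linear forms on $A$ that vanish on $A_z$. These spaces have three properties:

- $|S_z|=[A:A_z]\le|\hat Az|$.
- $S_z$ is constant on $\hat A$-orbits, because $A$ is abelian. Moving $z$ by an element of $\hat\Gamma$ shifts $S_z$ cyclically.
- If $x$ is an end of a link $e$, then $S_x\subseteq S_e$.

Let $\delta_i(a)=a_i+a_{i+1}$, and let $D$ be the span of these forms. The only nontrivial linear relation among them is $\sum_i\delta_i=0$. The only nonzero shift-invariant form is $\sum_i a_i$, which is not in $D$ because $p$ is odd. Hence $\mathbb Z_p$ acts freely on $D\setminus\{0\}$.

**Lemma 12.** *The nonzero forms in $D\cap\bigcup_zS_z$ fall into at most $s$ classes under cyclic shifts.*

*Proof.* An orbit $\hat\Gamma z$ is either a single $\hat A$-orbit or a union of $p$ such orbits of equal size.

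In the first case, $D\cap S_z$ is shift-invariant. Its size $2^d$ is then $1$ modulo $p$, and is at most $M<p^2$. By (2), $d=0$.

In the second case, the whole orbit contributes at most $|S_z|\le|\hat\Gamma z|/p$ shift classes. Summing over the orbits gives at most $M/p$ classes. ∎

Let $\mathcal K_0=\{0,\delta_0,\dots,\delta_{p-1}\}$. Obtain $\mathcal K_{j+1}$ from $\mathcal K_j$ by adding all sums $\lambda+\mu$ with $\lambda,\mu\in\mathcal K_j\cap S_z$ for some $z$. Each $\mathcal K_j$ is shift-invariant, so every strict increase adds a class counted by Lemma 12. The process therefore stops at $\mathcal K=\mathcal K_s$.

It follows that each $\mathcal K(z):=\mathcal K\cap S_z$ is a subspace. Also, every $\lambda\in\mathcal K$ is a sum of at most $2^s<p/3$ forms $\delta_i$. Let $\operatorname{val}(\lambda)\in\mathbb F_2$ be the parity of the number of terms in such a sum.

If two or three such sums add to zero, they have fewer than $p$ terms in total, so each $\delta_i$ occurs an even number of times. Hence $\operatorname{val}$ is well defined and is linear on each $\mathcal K(z)$. Moreover, $\operatorname{val}(\delta_i)=1$.

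### E.3 Indistinguishability

Call $\hat a\in\hat A$ *suitable* for a node $x$ if $\lambda(a)=\operatorname{val}(\lambda)$ for all $\lambda\in\mathcal K(x)$. Suitable elements exist by linearity, and suitability depends only on the $\hat A$-orbit of $x$. Write $c^\varepsilon_t$ for the colours under $f_\varepsilon$.

**Lemma 13.** *If $\hat a$ is suitable for $x$, then $c^0_t(x)=c^1_t(\hat ax)$ for every $t$.*

*Proof.* At round 0, tags and vertex labels are preserved. If $x$ is a half-edge between levels $i$ and $i+1$, its stabilizer fixes both ends, so $\delta_i\in\mathcal K(x)$. Then $\delta_i(a)=1$, and

$$f_1(\hat ax)=f_0(x)+\delta_i(a)+1=f_0(x).$$

Assume the claim at round $t$. Fix an $\hat A$-orbit $O$ of links that contains a link $e$ starting at $x$. Consider the linear maps $\lambda\mapsto\lambda(a)$ on $S_x$ and $\operatorname{val}$ on $\mathcal K(e)$. They agree on $S_x\cap\mathcal K(e)=\mathcal K(x)$. So they have a common linear extension to all forms on $A$, which is evaluation at some $b\in A$.

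Every form in $S_x$ vanishes on $b-a$, so $b-a\in A_x$. We can therefore lift $b$ to $\hat b\in\hat A$ with $\hat bx=\hat ax$. This automorphism maps the links of $O$ starting at $x$ bijectively onto those starting at $\hat ax$.

For the other end $y$ of any such link, $\mathcal K(y)\subseteq\mathcal K(e)$. Thus $\hat b$ is suitable for $y$, and $c^0_t(y)=c^1_t(\hat by)$ by induction.

Combining these bijections over all orbits $O$ shows that $x$ and $\hat ax$ have equal multisets of neighbour colours for every relation. They also have equal colours at round $t$, so the claim holds at round $t+1$. ∎

Choose a suitable element for each $\hat A$-orbit of nodes. By Lemma 13, these elements define a bijection on the nodes of $T(Q)$ that maps vertices to vertices and carries $c^0_t$ to $c^1_t$ for all $t$. So for every $L$, some vertex under $f_0$ is $\equiv_L$-equivalent to a vertex under $f_1$.

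The labelled graphs are not isomorphic, so $T$ is not complete at any depth. A complete transformation must therefore have size at least $p\log(p/3)=\Omega(n\log n)$ on $Q$. ∎
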